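\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb,dsfont}

\newcommand{\mc}{\mathcal}
\newcommand{\1}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}

\def\beq{\begin{equation}}
\def\eeq{\end{equation}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
One centrality for all budgets: the price of water-filling\\ in the protection of opinion dynamics is two}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Targeting problems on social networks are usually answered with a centrality, that is, one score per node that tells a planner whom to protect and how much.
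Against an adversary who coordinates the manipulation of several nodes, no exact answer of this kind exists in general, and the centralities that govern low and high budgets can each be arbitrarily far from optimal at other budgets.
In this paper, we determine how well the best centrality performs.
We consider stable linear opinion dynamics, attacks of bounded Euclidean norm, and any positive semidefinite quadratic performance index, including displacement, polarization, and disagreement.
We prove that there is a centrality, depending on the model but not on the budget, whose water-filling rule is within a factor $2$ of the optimal protection at every budget.
The constant $2$ cannot be lowered, even for displacement or polarization in the Friedkin-Johnsen model.
For unit baseline protections and fixed $\eps>0$, a centrality with factor $2+\eps$ can be found by solving polynomially many convex programs, scalar equations, and eigenvalue problems.
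\end{abstract}

\section{Introduction}
An institution that wants to shield a public debate from manipulation rarely knows in advance how many resources it will have.
What it can use is a priority list: a score for each individual that says who is protected first and in what proportion, and that stays valid when the budget changes.

Much of the theory of network interventions is a search for such scores.
Key players in quadratic games are identified by a variant of the Bonacich centrality \cite{ballester}, and optimal incentives are described by principal components of the network \cite{galeotti}.
For linear opinion dynamics \cite{degroot,friedkin}, the work \cite{gaitonde} introduces a min-max problem in which a defender makes selected agents harder to manipulate, and solves it for a given budget by convex programming.

The structure of the optimal defense is studied in \cite{damonte} for the displacement of opinions.
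Above a budget threshold, the optimal protection is proportional to an explicit centrality.
Below it, the protection is monotone in the budget, but must be recomputed whenever the set of protected nodes changes.
Other indices, such as polarization, are left there as an open direction.

Two recent papers clarify when one score is enough.
For independent shocks, \cite{partI} proves that the optimum is of \emph{water-filling} type: the nodes whose centrality exceeds a cutoff are protected proportionally to it, and the budget only moves the cutoff.
For correlated shocks, which include the coordinated attacks of \cite{gaitonde,damonte}, the work \cite{partII} shows that this property is lost.
Under positivity assumptions, the first nodes to be protected against such attacks are selected by an eigenvector centrality, while the high budget regime follows a degree centrality.
This leaves a basic question unanswered: is there \emph{any} centrality that is close to optimal at all budgets?

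The main contribution of this paper is a sharp answer.
For every stable linear model and every positive semidefinite quadratic index, there is a centrality whose water-filling rule loses at most a factor $2$ at every budget (Theorem \ref{theo:upper}).
No sign or connectivity condition is needed, so that polarization and disagreement are covered.
The factor $2$ is the best possible, already for displacement or polarization in strongly connected Friedkin-Johnsen networks (Theorem \ref{theo:lower}).
Our centrality comes from a fixed-point argument and is not given in closed form, but its guarantee can be approached by a finite computation (Theorem \ref{theo:comp}).
In contrast, the two centralities of \cite{damonte,partII} lose unbounded factors when used at all budgets.

The search for one solution that is good at all budgets is the theme of incremental maximization \cite{bernstein,disser}, while \cite{goel} looks for one solution that is good for many objectives.
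A water-filling rule is more rigid than an incremental solution, since all protected nodes must grow at the same relative rate.
Our upper bound combines the Knaster-Kuratowski-Mazurkiewicz (KKM) lemma \cite{kkm} with a weighted Cauchy-Schwarz estimate.
The latter is modeled on proofs of Hardy-type inequalities, in particular the one for harmonic means \cite{knopp}, whose best constant is also $2$.
Our lower bound uses a recurrence that cannot stay positive, a device familiar from competitive analysis (see, e.g., \cite{disser}).

Section \ref{sec:model} describes the model and defines the price of a centrality.
Section \ref{sec:results} contains the results and the proof of the upper bound.
Section \ref{sec:examples} shows that simpler rules fail, and Section \ref{sec:conclusion} lists open problems.
The remaining proofs are collected at the end.

\textbf{Notation:} We write $\R_+$ and $\R_{++}$ for the nonnegative and the positive reals, $\1$ for the all-one vector, and $\mc P_k=\{p\in\R^k_+\;|\;\1'p=1\}$.
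A prime denotes transposition, $\rho(\cdot)$ is the spectral radius, and $[x]$ is the diagonal matrix with diagonal $x$.
Inequalities between vectors, the maximum $\vee$, the minimum $\wedge$, and the positive part $(\cdot)_+$ are meant entrywise.

\section{Model and problem statement}\label{sec:model}

We follow the setting of \cite{damonte}, with a general performance index.
The opinions of $n$ agents, exposed to $m$ sources, evolve as
\beq\label{dynamic}x(t+1)=Ax(t)+Bu\,,\eeq
where $A$ in $\R^{n\times n}$ satisfies $\rho(A)<1$ and $B$ is in $\R^{n\times m}$.
They converge to $x=Mu$, with $M=(I-A)^{-1}B$.
The defender picks a protection vector $\nu$ in $\R^m_{++}$.
The attacker then picks $\omega$ with $\|\omega\|_2\le1$, and the input is $u=[\nu]^{-1/2}\omega$.

The damage is $x'Wx$, for a symmetric positive semidefinite matrix $W$ such that $H=M'WM\ne0$.
One obtains the \emph{displacement} for $W=I$, the \emph{polarization} for $W=I-\1\1'/n$, and the \emph{disagreement} when $W$ is a graph Laplacian.
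The worst-case damage is
\beq\label{phi}\phi(\nu)=\max_{\|\omega\|_2\le1}x'Wx=\rho\big([\nu]^{-1/2}H[\nu]^{-1/2}\big)\,.\eeq
Our upper bound uses only the following property of $\phi$.

\begin{assumption}\label{ass}
There is a compact set $\mc G\subseteq\R^m_+$, containing a nonzero vector, such that
\beq\label{support}\phi(\nu)=\max_{g\in\mc G}\sum_{i=1}^m\frac{g_i}{\nu_i}\,,\qquad\nu\in\R^m_{++}\,.\eeq
\end{assumption}\medskip

The function \eqref{phi} always satisfies Assumption \ref{ass}, since
$$\phi(\nu)=\rho\big(H^{1/2}[\nu]^{-1}H^{1/2}\big)=\max_{\|z\|_2=1}\sum_i\frac{(H^{1/2}z)_i^2}{\nu_i}\,.$$

\begin{remark}
Assumption \ref{ass} also holds for the maximum of \eqref{phi} over a compact family of matrices $H$.
This covers a defender who is unsure of the network or of the attacker's index, and an attacker who can reach only a limited number of sources.
It holds as well for the expected damage of independent zero-mean shocks with standard deviations $\sigma_i$, for which $g_i=H_{ii}\sigma_i^2$.
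It does not in general cover the problem with a known non-diagonal covariance, also studied in \cite{partII}.
\end{remark}\medskip

Fix a vector $d$ in $\R^m_{++}$ of baseline protections.
For a budget $c\ge\1'd$, let
$$\mc Q_c=\{\nu\ge d\;|\;\1'\nu\le c\}\,,\qquad\phi^*(c)=\min_{\nu\in\mc Q_c}\phi(\nu)\,.$$
By \eqref{support}, $\phi$ is positive, continuous, and nonincreasing, and $\phi(\beta\nu)=\phi(\nu)/\beta$ for $\beta>0$.
Hence every minimizer spends the whole budget, and $\phi^*$ is strictly decreasing.

We call \emph{centrality} any nonzero vector $\pi$ in $\R^m_+$.
Its \emph{water-filling rule}, in the sense of \cite{partI,partII}, is
\beq\label{wf}\nu^\pi(c)=d\vee t\pi\,,\qquad\1'(d\vee t\pi)=c\,,\eeq
where the second equation sets the level $t\ge0$.
Sources thus become protected in decreasing order of $\pi_i/d_i$, and no protection is withdrawn when the budget grows.
We put $\phi^\pi(c)=\phi(\nu^\pi(c))$ and define the \emph{price} of $\pi$ as
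\beq\label{price}R(\pi)=\sup_{c\ge\1'd}\frac{\phi^\pi(c)}{\phi^*(c)}\,.\eeq
Our problem is to determine how large $\inf_\pi R(\pi)$ can be.

\subsection{Example (Friedkin-Johnsen dynamics)}
In the model of \cite{friedkin}, one has $m=n$, $A=[\lambda]P$, and $B=I-[\lambda]$, for a row-stochastic matrix $P$ and susceptibilities $\lambda_i$ in $[0,1]$.
Source $i$ is the private belief of agent $i$, and $M\1=\1$.
We call an agent \emph{stubborn} if $\lambda_i=0$ and a \emph{follower} if $\lambda_i=1$.
For displacement, $H$ is nonnegative.
If it is also irreducible, the optimal protection is proportional to $H\1$ for all large enough budgets \cite{damonte}.
For polarization, instead, $H\1=0$, so that $H$ has negative entries and the Perron-Frobenius arguments of \cite{damonte,partII} do not apply.

\section{Main results}\label{sec:results}
We begin with some elementary properties of water-filling rules.

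\begin{lemma}\label{lemma:basic}
Let Assumption \ref{ass} hold, let $\pi$ be a centrality, and let $c\ge\1'd$ and $\beta\ge1$.
\begin{enumerate}
\item[(i)] The vector $\nu^\pi(c)$ is unique and continuous in $\pi$, and so is the level $t$ if $c>\1'd$. Moreover, $d\vee t\pi\le\nu^\pi(c)$ for every $t\ge0$ such that $\1'(d\vee t\pi)\le c$.
\item[(ii)] $\phi^*(\1'd+b)\le\beta\,\phi^*(\1'd+\beta b)$ for every $b\ge0$, and the same holds for $\phi^\pi$.
\item[(iii)] If $\pi/\beta\le\bar\pi\le\beta\pi$, then $\phi^{\bar\pi}(c)\le\beta^2\phi^\pi(c)$.
\end{enumerate}
\end{lemma}\medskip

We now merge the optimal protections for several budgets into a single centrality.
Fix budgets $c_1>\dots>c_k>\1'd$.
Let $\nu^j$ be a minimizer of $\phi$ on $\mc Q_{c_j}$ and put
$$\alpha_j=\phi^*(c_j)\,,\qquad y^j=\alpha_j\nu^j\,.$$
Then $\alpha_1<\dots<\alpha_k$, $y^j\ge\alpha_jd$, and $\phi(y^j)=1$.

Given a nonzero vector of weights $p$ in $\R^k_+$, split $(0,\1'p]$, from left to right, into left-open intervals $J_1,\dots,J_k$ of lengths $p_1,\dots,p_k$.
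For $s$ in $J_j$, put $\alpha(s)=\alpha_j$ and $y(s)=y^j$.
We define $\pi_i=\pi_i(p)\ge0$ by the scalar equation
\beq\label{def:pi}\int_0^{\1'p}\big(\alpha(s)d_i\vee\pi_is^{-1/3}\big)\de s=\sum_{j=1}^kp_jy^j_i\,.\eeq
The left-hand side is jointly continuous in $(p,\pi_i)$, and it is strictly increasing and unbounded in $\pi_i$.
At $\pi_i=0$ it does not exceed the right-hand side, and for some $i$ it is strictly smaller, because $c_j>\1'd$ for all $j$.
Therefore, $\pi(p)$ is a well-defined centrality that depends continuously on $p$.
When $d=\1$, it ranks the sources by a weighted average of their optimal protections.

Along the water-filling rule of $\pi(p)$, consider the vectors
\beq\label{nuhat}\hat\nu(s)=d\vee t(s)\pi(p)\,,\qquad t(s)=s^{-1/3}/\alpha(s)\,.\eeq
Summing \eqref{def:pi} over $i$ shows that they meet the budgets on average:
\beq\label{average}\int_0^{\1'p}\alpha(s)\,\1'\hat\nu(s)\de s=\sum_{j=1}^kp_j\alpha_jc_j\,.\eeq
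The key fact is that their damage is controlled at every point, whatever the weights are.

\begin{proposition}\label{prop:key}
Let Assumption \ref{ass} hold. Then, for every nonzero $p$ in $\R^k_+$ and every $s$ in $(0,\1'p]$,
$$\phi(\hat\nu(s))\le2\alpha(s)\,.$$
\end{proposition}
\begin{proof}
Fix $s$ and a source $i$, and put $\hat y(r)=\alpha(r)\hat\nu(r)$.
Since $t(\cdot)$ is decreasing, the set of those $r$ for which $t(r)\pi_i>d_i$ is an interval with endpoints $0$ and $a_i$, where $a_i=0$ if the set is empty.
Let $a=s\vee a_i$.

For $r>a$ we have $\hat y_i(r)=\alpha(r)d_i\le y_i(r)$.
By \eqref{def:pi}, $\hat y_i$ and $y_i$ have the same total integral, so that $\int_0^ay_i\le\int_0^a\hat y_i$.
Next, the function
$$r^{1/3}\hat y_i(r)=r^{1/3}\alpha(r)d_i\vee\pi_i$$
is nondecreasing, and it equals $\pi_i$ for $r<a_i$.
Hence it is at most $s^{1/3}\hat y_i(s)$ on $(0,a)$, and integration gives
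\beq\label{partial}\int_0^ay_i(r)\de r\le\frac32\,a^{2/3}s^{1/3}\,\hat y_i(s)\,.\eeq

Consider the kernel
$$\kappa_s(r)=\begin{cases}\frac32\,s^{-1}&\text{if }0<r\le s\,,\\[2pt]\frac16\,s^{1/3}r^{-4/3}&\text{if }r>s\,,\end{cases}$$
which does not depend on $i$.
It has mass $3/2$ on $(0,s]$ and mass $1/2$ on $(s,+\infty)$.
Since $a\ge s$, a direct computation gives
$$\Big(\int_0^a\sqrt{\kappa_s(r)}\de r\Big)^2=\frac32\,a^{2/3}s^{1/3}\,.$$
The Cauchy-Schwarz inequality and \eqref{partial} then yield
\beq\label{cover}\int_0^{\1'p}\frac{\kappa_s(r)}{y_i(r)}\de r\ge\frac{\big(\int_0^a\sqrt{\kappa_s}\big)^2}{\int_0^ay_i}\ge\frac1{\hat y_i(s)}\,.\eeq
For $g$ in $\mc G$, multiply \eqref{cover} by $g_i$ and sum over $i$.
As $\sum_ig_i/y_i(r)\le\phi(y(r))=1$, we get $\sum_ig_i/\hat y_i(s)\le2$.
Thus $\phi(\hat y(s))\le2$, which is the claim.
\end{proof}

It remains to choose the weights so that the guarantee is met within each budget, and not only on average.
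We use the KKM lemma \cite{kkm}: if $\mc C_1,\dots,\mc C_k$ are closed subsets of $\mc P_k$, and every $p$ in $\mc P_k$ belongs to some $\mc C_j$ with $p_j>0$, then these sets have a common point.

\begin{theorem}\label{theo:upper}
Let Assumption \ref{ass} hold. Then, for every $d$ in $\R^m_{++}$, there exists a centrality $\pi$ such that
$$\phi^\pi(c)\le2\,\phi^*(c)\qquad\text{for every }c\ge\1'd\,.$$
In particular, this is true for the worst-case damage \eqref{phi}.
\end{theorem}
\begin{proof}
Take budgets $c_1>\dots>c_k>\1'd$.
The sets
$$\mc C_j=\{p\in\mc P_k\;|\;\phi^{\pi(p)}(c_j)\le2\alpha_j\}$$
are closed by Lemma \ref{lemma:basic}(i).
Given $p$ in $\mc P_k$, by \eqref{average} there are $j$ with $p_j>0$ and $s$ in $J_j$ such that $\1'\hat\nu(s)\le c_j$.
Then $\hat\nu(s)\le\nu^{\pi(p)}(c_j)$, and Proposition \ref{prop:key} gives $p\in\mc C_j$.
By the KKM lemma, some $\pi(p)$ works for all the $k$ budgets.

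Rescaling $\pi$ does not change its rule, and the budget $\1'd$ imposes no condition.
Hence the compact sets $\{\pi\in\mc P_m\;|\;\phi^\pi(c)\le2\phi^*(c)\}$, indexed by $c\ge\1'd$, have the finite intersection property, and so they have a common point.
\end{proof}

Theorem \ref{theo:upper} does not require the optimal protections to be unique or monotone in the budget.
One might expect a better constant for displacement in strongly connected networks, where they are both \cite{damonte}.
The next result rules this out.

\begin{theorem}\label{theo:lower}
For every $R<2$, there exists a Friedkin-Johnsen model, with all $P_{ij}>0$, all $\lambda_i$ in $(0,1)$, and $d=\1$, in which every centrality $\pi$ has price $R(\pi)>R$, both for displacement and for polarization.
\end{theorem}\medskip

The network is a small perturbation of a union of separate communities, each of which listens to stubborn agents of very different weights.
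As the budget grows, ever lighter agents need protection, and this keeps changing the optimal split of the budget among the communities.

We finally turn to computation.
For $\eps$ in $(0,1/2]$, consider the grid of budgets
\beq\label{grid}c_j=\1'd+b_j\,,\qquad b_j=\eps(1+\eps)^{k-j}\min_id_i\,,\eeq
where $1\le j\le k$ and $k$ is the least integer for which $b_1\ge\1'd/\eps$.
With $\Delta=\1'd/\min_id_i$, we have $k=O(\eps^{-1}\log(\Delta/\eps))$.
Put $\mc A_j=\{i\;|\;\nu^j_i>\frac32d_i\}$.
For $\pi$ in $\R^m_{++}$ and levels $t_1,\dots,t_k>0$, let
$$\tilde\nu^j_i=\begin{cases}t_j\pi_i&\text{if }i\in\mc A_j\,,\\d_i&\text{otherwise,}\end{cases}$$
and consider the system
\beq\label{system}\1'(d\vee t_j\pi)\le c_j\,,\quad\phi(\tilde\nu^j)\le2\alpha_j\,,\quad1\le j\le k\,.\eeq
By \eqref{support}, it is convex in the $m+k$ variables $\log\pi_i$ and $\log t_j$.

\begin{theorem}\label{theo:comp}
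Fix $d$ in $\R^m_{++}$, $\eps$ in $(0,1/2]$, and the grid \eqref{grid}.
\begin{enumerate}
\item[(i)] Let $\phi$ be given by \eqref{phi}, with $H$ nonnegative and irreducible. Then \eqref{system} is feasible, and for any of its solutions the centrality $\nu^\pi(c_1)$ has price at most $2(1+\eps)$.
\item[(ii)] Let $\phi$ satisfy Assumption \ref{ass} and let $L=\lceil1/\eps\rceil$. Consider the weights $p_j=z_j/(\alpha_jb_j)$, where $z$ ranges over the positive integer vectors with $\1'z\le2kL^2$. Let $\pi$ minimize $\max_j\phi^{\pi}(c_j)/\alpha_j$ among the corresponding vectors $\pi(p)$. Then the centrality $\nu^\pi(c_1)$ has price at most $2(1+\eps)^4$.
\end{enumerate}
\end{theorem}\medskip

Both procedures start by solving the $k$ convex programs that give $\nu^1,\dots,\nu^k$.
In case (i), which is the setting of \cite{damonte}, one more convex program is enough.
In case (ii), the number of candidates is
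$$\binom{2kL^2}{k}\le(2eL^2)^k=(\Delta/\eps)^{O(\eps^{-1}\log(1/\eps))}\,.$$
Each of them requires $m+k$ monotone scalar equations, namely \eqref{def:pi} and \eqref{wf}, and $k$ evaluations of $\phi$.
For $d=\1$ we have $\Delta=m$, so that this count is polynomial in $m$ for fixed $\eps$.

\section{Examples}\label{sec:examples}
We show that three natural alternatives to Theorem \ref{theo:upper} admit no constant guarantee.
All the examples concern displacement in a Friedkin-Johnsen model with $d=\1$.
The networks are disjoint unions of stars, each made of a stubborn hub and of leaves who listen only to it.
By continuity, strict inequalities at finitely many budgets persist in nearby models with $P$ positive and $0<\lambda_i<1$.

\begin{example}[High budget centrality]
For an integer $q\ge2$, take one star with $q$ followers, and $q$ further stars with $q^2$ leaves each, of susceptibility $1/q$.
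Then $n=q^3+2q+1<(q+1)^3$.
The centrality $\pi=H\1=M'\1$ of \cite{damonte} equals $q+1$ on all the $q+1$ hubs.
At the budget $c=n+q$, its rule gives each hub a protection smaller than $2$, so that the first star yields $\phi^\pi(c)>(q+1)/2$.

In each of the other stars, the block of $M$ is the sum of a diagonal matrix and of a single column, both of norm $1$.
Spending the extra budget $q$ on the first hub therefore gives $\phi^*(c)\le4$.
Hence $R(H\1)>n^{1/3}/8$.
\end{example}\medskip

\begin{example}[Low budget centrality]
Take two stars, with two followers and one follower, respectively.
The matrix $H$ is diagonal, with entries $3$ and $2$ on the hubs and $0$ elsewhere.
The rule of its dominant eigenvector $\pi$ never protects the second hub.
Thus $\phi^\pi(c)\ge2$ for all $c$, while $\phi^*(c)\to0$ as $c\to+\infty$.
Since the dominant eigenvalue is simple, the price of the eigenvector centrality is unbounded also over strongly connected networks with five agents.
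\end{example}\medskip

\begin{example}[Fixed shares]
The two heuristics tested in \cite{damonte} have the form $\nu=\1+(c-n)\pi$, with $\pi$ in $\mc P_n$.
For such rules, no choice of $\pi$ gives a constant factor.
For $q\ge2$ and $j=1,\dots,q$, let class $j$ consist of $q^{2j}$ stars with $q^{q-j+1}-1$ followers each.
Then $H$ is diagonal, with entries $q^{q-j+1}$ on the hubs of class $j$.
At the budget $c=n+2q^{2j+1}$ one can give protection $q^{j-l+1}$ to all hubs of each class $l\le j$, so that $\phi^*(c)\le q^{q-j}$.

Given $\pi$, some class $j$ has total share at most $1/q$.
At the corresponding budget, one of its hubs has protection at most $3$.
The rule thus loses a factor of at least $q/3$, which shows the role of the cutoff in \eqref{wf}.
\end{example}

\section{Conclusion}\label{sec:conclusion}
Against coordinated attacks on stable linear opinion dynamics, a defender who commits to the best single centrality loses at most a factor $2$ at every budget, for every positive semidefinite quadratic index.
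No smaller constant is valid, even for displacement or polarization in the Friedkin-Johnsen model.

Several questions remain.
We do not know whether, for polarization, the enumeration in Theorem \ref{theo:comp}(ii) can be replaced by a convex program.
The networks in Theorem \ref{theo:lower} are very large and heterogeneous, and the best constant may be smaller under bounds on degrees and susceptibilities.
It would also be of interest to find the corresponding constant for the known-covariance problem of \cite{partII}.

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{lemma:basic}]
(i) The vector $d\vee t\pi$ is continuous and nondecreasing in $t$.
The sum of its entries equals $\1'd$ on an initial interval, and then increases strictly to $+\infty$.
This gives uniqueness and the comparison.
Since $t\le c/\max_i\pi_i$, the levels stay bounded along a sequence of centralities converging to a centrality.
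All their limit points solve the limit equation, which gives continuity.

(ii) If $\nu\in\mc Q_{\1'd+\beta b}$, then $d+(\nu-d)/\beta$ belongs to $\mc Q_{\1'd+b}$ and is at least $\nu/\beta$.
If $\nu=d\vee t\pi$, the vector $d\vee(t/\beta)\pi$ has the same two properties, because $(t\pi/\beta-d)_+\le(t\pi-d)_+/\beta$.

(iii) If $\nu^\pi(c)=d\vee t\pi$, then $d\vee(t/\beta)\bar\pi$ lies between $\nu^\pi(c)/\beta^2$ and $\nu^\pi(c)$.
By (i), $\nu^{\bar\pi}(c)\ge\nu^\pi(c)/\beta^2$.
\end{proof}

The weights of the network in Theorem \ref{theo:lower} come from the following lemma.

\begin{lemma}\label{lemma:weights}
For every $R_1$ in $(0,2)$, there are an integer $k$ and positive numbers $K_s$, $\mu_s$, and $w_{rs}$, for $1\le r\le s\le k$, with the following property.
If $Z_{js}=\sum_{r\le j\wedge s}w_{rs}$ and $h_r=\sum_{j\ge r}\mu_j$, then, for all $j$ and $s$,
\beq\label{weights}\sum_{l=1}^kZ_{jl}^2\le K_j\,,\qquad\Big(\sum_{r\le s}w_{rs}\sqrt{h_r}\Big)^2\ge R_1K_s\mu_s\,.\eeq
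\end{lemma}
\begin{proof}
For $\theta$ in $(0,1)$, let
$$K=\frac9{1-\theta^3}+\frac\theta{1-\theta}\,.$$
As $(1-\theta^2)K\to8$ for $\theta\to1$, we can fix $\theta$ such that
\beq\label{theta}R_1(1-\theta^2)K<16\,\theta^4\,.\eeq
Put $\gamma_0=3-\theta^2$ and $\gamma_l=(1-\theta^2)\theta^{2l}$ for $l\ge1$.
These numbers sum to $3$, and $\sum_{l\ge j}\gamma_l=\theta^{2j}$ for $j\ge1$.
Starting from $h_1=1$, and as long as the terms are positive, define
\beq\label{recurrence}h_{s+1}=h_s-\frac1{R_1K}\Big(\sum_{r=1}^s\gamma_{s-r}\sqrt{h_r}\Big)^2\,.\eeq

Suppose that all terms are positive.
Let $\xi$ in $[0,1]$ be the upper limit of $\sqrt{h_{s+1}/h_s}$.
For each $l$, the lower limit of $\sqrt{h_{s-l}/h_s}$ is at least $\xi^{-l}$.
Dividing \eqref{recurrence} by $h_s$ and using Fatou's lemma, we get
$$R_1K(1-\xi^2)\ge\Big(\sum_{l\ge0}\gamma_l\xi^{-l}\Big)^2\,.$$
This forces $\theta^2<\xi<1$, so that $\xi=1-\zeta(1-\theta^2)$ for some $\zeta$ in $(0,1)$.
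Then $1-\xi^2\le2\zeta(1-\theta^2)$ and
$$\sum_{l\ge0}\gamma_l\xi^{-l}=2+\frac\xi{1-\zeta}\ge\theta^2\,\frac{3-2\zeta}{1-\zeta}\,.$$
Since $(3-2\zeta)^2-32\zeta(1-\zeta)^2=(1-2\zeta)^2(9-8\zeta)\ge0$, it follows that
$$R_1(1-\theta^2)K\ge\theta^4\frac{(3-2\zeta)^2}{2\zeta(1-\zeta)^2}\ge16\,\theta^4\,,$$
which contradicts \eqref{theta}.

Hence there is a last positive term $h_k$.
Reset $h_{k+1}=0$ and put
$$\mu_s=h_s-h_{s+1}\,,\quad K_s=K\theta^{-3s}\,,\quad w_{rs}=\theta^{-3s/2}\gamma_{s-r}\,.$$
The second inequality in \eqref{weights} follows from \eqref{recurrence}, as the reset does not increase $\mu_k$.
The first one follows from
$$\sum_lZ_{jl}^2\le\sum_{l\le j}9\,\theta^{-3l}+\sum_{l>j}\theta^{-3l}\theta^{4(l-j)}\le K\theta^{-3j}\,.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
We may assume that $R\ge1$.
Fix $R<R_0<R_1<2$ and take the numbers of Lemma \ref{lemma:weights}.

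\emph{Step 1: an auxiliary problem.}
For a large integer $D$, let $n_r=D^{4^r}$ and $b_r=n_r^3$.
For $1\le r\le s\le k$, let $\mc S_{rs}$ be disjoint sets of $n_r$ sources, which we call leaders.
Give each $i$ in $\mc S_{rs}$ the weight $\eta_i=w_{rs}/n_r$, put $\mc S_s=\bigcup_{r\le s}\mc S_{rs}$, and define
$$\phi_0(\nu)=\max_{1\le s\le k}\sum_{i\in\mc S_s}\frac{\eta_i^2}{\nu_i}\,.$$
For $i$ in $\mc S_{rs}$, let $\bar\nu^j_i=1+b_jZ_{js}\eta_i/K_j$ if $r\le j$, and $\bar\nu^j_i=1$ otherwise.
By \eqref{weights}, $\1'(\bar\nu^j-\1)\le b_j$.
In each sum defining $\phi_0(\bar\nu^j)$, the leaders with $r\le j$ contribute at most $K_j/b_j$.
The others contribute $\sum_{r>j}w_{rs}^2/n_r=O(n_j^{-4})$.
For large $D$ we thus have
\beq\label{benchmark}R\,\phi_0(\bar\nu^j)<R_0K_j/b_j\,,\qquad1\le j\le k\,.\eeq

\emph{Step 2: every water-filling rule fails.}
We claim that, for large $D$, there are no vector $\pi\ge0$ on the leaders and levels $t_1,\dots,t_k\ge0$ such that, for all $j$,
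\beq\label{contra}\1'(t_j\pi-\1)_+\le b_j\,,\qquad\phi_0(\1\vee t_j\pi)\le R_0K_j/b_j\,.\eeq
Suppose that \eqref{contra} holds.
For $i$ in $\mc S_{rs}$ with $r\le j$, its second inequality gives
$$1\vee t_j\pi_i\ge\frac{\eta_i^2b_j}{R_0K_j}\ge\frac{w_{rs}^2\,n_j}{R_0K_j}>\frac{R_1}{R_1-R_0}\,,$$
provided that $D$ exceeds a threshold independent of $\pi$ and of the levels.
Therefore $\pi_i>0$ and $t_j\pi_i-1>(R_0/R_1)\,t_j\pi_i$.
Put
$$\pi_{rs}=\sum_{i\in\mc S_{rs}}\pi_i\,,\qquad\Pi_j=\sum_{r\le j}\sum_{s\ge r}\pi_{rs}\,.$$
The first inequality in \eqref{contra} now yields $R_0t_j\Pi_j<R_1b_j$.
Using $\sum_{i\in\mc S_{rs}}1/\pi_i\ge n_r^2/\pi_{rs}$ and the second inequality with $j=s$, we obtain
$$\sum_{r\le s}\frac{w_{rs}^2}{\pi_{rs}}\le\sum_{i\in\mc S_s}\frac{\eta_i^2}{\pi_i}\le\frac{t_sR_0K_s}{b_s}<\frac{R_1K_s}{\Pi_s}\,.$$
By the Cauchy-Schwarz inequality and \eqref{weights},
$$\sum_{r\le s}h_r\pi_{rs}\ge\frac{\big(\sum_{r\le s}w_{rs}\sqrt{h_r}\big)^2}{\sum_{r\le s}w_{rs}^2/\pi_{rs}}>\mu_s\Pi_s\,.$$
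On the other hand, since $h_r=\sum_{j\ge r}\mu_j$, the first and the last term have the same sum over $s$.
This contradiction proves the claim.
From now on, $D$ is fixed so that the claim and \eqref{benchmark} both hold.

\emph{Step 3: the network.}
Let the leaders be stubborn agents, and let $F$ be a large integer.
For each $s$, add $\lceil FZ_{ss}^2\rceil$ followers, each giving weight $\eta_i/Z_{ss}$ to every leader $i$ in $\mc S_s$.
These weights sum to one.
Add also $F^2$ stubborn agents to whom no other agent listens, and give every stubborn agent a self-loop.
The matrix $A$ is then nilpotent.

Uniformly over $\|u\|_2\le1$, as $F\to+\infty$, the equilibrium satisfies
$$\|x\|_2^2=F\sum_s\Big(\sum_{i\in\mc S_s}\eta_iu_i\Big)^2+O(1)\,.$$
Moreover, $|\1'x|\le\sqrt n+O(F)$ and $n\ge F^2$, so that the polarization $\|x\|_2^2-(\1'x)^2/n$ has the same expansion.
Since the sets $\mc S_s$ are disjoint, for both indices
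$$\phi(\nu)=F\phi_0(\nu)+O(1)$$
uniformly over $\nu\ge\1$, where $\phi_0$ reads only the entries of the leaders.

Given any centrality $\pi$, the levels of its rule at the budgets $n+b_j$ satisfy the first inequality in \eqref{contra}.
By Step 2, the second one fails for some $j$.
Together with \eqref{benchmark}, this shows that, for $F$ large enough, every $\pi$ satisfies
$$\max_j\big(\phi^\pi(n+b_j)-R\,\phi^*(n+b_j)\big)\ge1\,.$$
Finally, $H$ is continuous in $(\lambda,P)$ near this model, and a perturbation of $H$ changes $\phi$ on $\{\nu\ge\1\}$ by at most its spectral norm.
The maximum above therefore stays positive, for all $\pi$ and both indices, in a nearby model with $P$ positive and $0<\lambda_i<1$.
\end{proof}

Theorem \ref{theo:comp} needs two more lemmas.
The first one passes from the grid to all budgets.

\begin{lemma}\label{lemma:grid}
Let Assumption \ref{ass} hold, let $R\ge1$, and suppose that $\phi^\pi(c_j)\le R\alpha_j$ on the grid \eqref{grid}.
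Then $\bar\pi=\nu^\pi(c_1)$ has price at most $(1+\eps)R$.
\end{lemma}
\begin{proof}
Write $\bar\pi=d\vee t_1\pi$.
The vector $d\vee t\bar\pi$ equals $d\vee tt_1\pi$ for $t\le1$, and $t\bar\pi$ for $t\ge1$.
In particular, the rules of $\pi$ and $\bar\pi$ agree up to the budget $c_1$.

If $c\le c_k$, every $\nu$ in $\mc Q_c$ is at most $(1+\eps)d$, so that $\phi^\pi(c)\le\phi(d)\le(1+\eps)\phi^*(c)$.
If $c_{j+1}\le c\le c_j$, Lemma \ref{lemma:basic}(ii) gives
$$\phi^\pi(c)\le R\alpha_{j+1}\le(1+\eps)R\alpha_j\le(1+\eps)R\,\phi^*(c)\,.$$
If $c\ge c_1$ and $\nu$ is optimal for $c$, then $d+(b_1/c)\nu\in\mc Q_{c_1}$, whence $\alpha_1\le(c/b_1)\phi^*(c)$.
Thus
$$\phi^{\bar\pi}(c)=\frac{c_1}c\,\phi^\pi(c_1)\le\frac{c_1}{b_1}R\,\phi^*(c)\le(1+\eps)R\,\phi^*(c)\,.$$
\end{proof}

The second one strengthens the monotonicity theorem of \cite{damonte}: once a source is protected, its optimal protection grows at least in proportion to $1/\phi^*(c)$.

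\begin{lemma}\label{lemma:monotone}
Let $\phi$ be given by \eqref{phi}, with $H$ nonnegative and irreducible.
If $\nu^j_i>d_i$ and $l\le j$, then $y^l_i\ge y^j_i$.
\end{lemma}
\begin{proof}
The map $T_j(v)=\1\wedge\alpha_j^{-1}[d]^{-1}Hv$ is continuous and monotone on $[0,1]^m$, so its iterates from $\1$ decrease to a fixed point $v^j$.
For $l\le j$ we have $T_l\ge T_j$, and hence $v^l\ge v^j$.
The Perron vector $e$ of $[d]^{-1}H$, scaled so that $e\le\1$, has eigenvalue $\phi(d)>\alpha_j$.
Thus $T_j(e)\ge e$, and $v^j\ge e$ has positive entries.

Write $v=v^j$ and $y=\alpha_jd\vee Hv$.
The fixed-point equation gives $Hv=[y]v$, and $v_i=1$ whenever $y_i>\alpha_jd_i$.
By the Perron-Frobenius theorem, $\phi(y)=\rho([y]^{-1}H)=1$.
Since $\phi(y^j)=1$, the matrix $[y^j]-H$ is positive semidefinite, and so
\begin{align*}
\1'(y^j-\alpha_jd)&\ge v'[y^j-\alpha_jd]v\\
&\ge v'(H-\alpha_j[d])v=\1'(y-\alpha_jd)\,.
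\end{align*}
It follows that $y/\alpha_j$ belongs to $\mc Q_{c_j}$ and is optimal.
It must then spend the whole budget, so that equality holds throughout.
Hence $([y^j]-H)v=0$, that is, $y^j=y=\alpha_jd\vee Hv^j$.
If $\nu^j_i>d_i$, we conclude that $y^j_i=(Hv^j)_i\le(Hv^l)_i\le y^l_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:comp}]
(i) Any solution of \eqref{system} satisfies $\nu^\pi(c_j)\ge d\vee t_j\pi\ge\tilde\nu^j$, so that Lemma \ref{lemma:grid} applies with $R=2$.

To prove feasibility, for $p$ in $\mc P_k$ take $\pi=\pi(p)$, and let $t_j$ be the level of its rule at the budget $c_j$.
Let $\mc C_j$ be the set of those $p$ for which $\tilde\nu^j$ has positive entries and $\phi(\tilde\nu^j)\le2\alpha_j$.
This set is closed, because $\tilde\nu^j$ is continuous in $p$ and $\phi(\nu)\ge H_{ii}/\nu_i$, with $H_{ii}>0$.

Given $p$, use \eqref{average} to choose $j$ with $p_j>0$ and $s$ in $J_j$ such that $\1'\hat\nu(s)\le c_j$.
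Then $t(s)\le t_j$.
We claim that, for every $i$,
\beq\label{cover2}\frac1{\alpha_j\tilde\nu^j_i}\le\frac3{2y_i^j}+\int_s^1\frac{\kappa_s(r)}{y_i(r)}\de r\,.\eeq
For $i\notin\mc A_j$, the first term on the right is enough.
For $i\in\mc A_j$, Lemma \ref{lemma:monotone} gives $y_i(r)\ge y^j_i>\frac32\alpha_jd_i$ for all $r\le s$.
By \eqref{cover}, the right-hand side of \eqref{cover2} is then at least $1/\hat y_i(s)$.
If we had $t(s)\pi_i\le d_i$, then \eqref{partial} would hold with $a=s$ and would give $\int_0^sy_i\le\frac32s\alpha_jd_i$, which is impossible.
Hence $\hat y_i(s)=\alpha_jt(s)\pi_i\le\alpha_j\tilde\nu^j_i$, and \eqref{cover2} follows.

Multiplying \eqref{cover2} by $g_i$, for $g$ in $\mc G$, and summing over $i$, we get $\phi(\tilde\nu^j)\le(\frac32+\frac12)\alpha_j$, that is, $p\in\mc C_j$.
The KKM lemma provides a point $p$ that lies in all the sets $\mc C_j$.
The zero entries of $\pi(p)$, if any, are outside every $\mc A_j$.
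Raising them to $d_i/\max_jt_j$ does not affect \eqref{system} and gives a positive solution.

(ii) Let $N=kL^2$.
For $q$ in $\mc P_k$, put $z_j=Nq_j+L$ and $p_j=z_j/(\alpha_jb_j)$.
By \eqref{average},
$$\int_0^{\1'p}\alpha(s)\,\1'(\hat\nu(s)-d)\de s=\1'z\le(1+\eps)N\,.$$
The integrand is nonnegative, and the numbers $z_j=p_j\alpha_jb_j$ with $q_j>0$ sum to at least $N$.
Hence there are $j$ with $q_j>0$ and $s$ in $J_j$ such that $\1'(\hat\nu(s)-d)\le(1+\eps)b_j$.
For this $j$, Proposition \ref{prop:key} and Lemma \ref{lemma:basic}(i)--(ii) give
\beq\label{approx}\phi^{\pi(p)}(c_j)\le2(1+\eps)\alpha_j\,.\eeq
By the KKM lemma, applied in the variable $q$, we can choose $q$ so that \eqref{approx} holds for all $j$.

Now round each $z_j$ up to an integer.
The new sum is at most $k(L^2+L+1)\le2kL^2$, so that the resulting weights $\bar p$ are among the candidates.
As $z_j\ge L$, they satisfy $p\le\bar p\le\beta p$ with $\beta=1+\eps$.

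To compare $\pi(\bar p)$ with $\pi=\pi(p)$, rewrite \eqref{def:pi} as $\Gamma(p,\pi_i)=E(p)$, where
\begin{align*}
\Gamma(p,\xi)&=\int_0^{\1'p}\big(\xi s^{-1/3}-\alpha(s)d_i\big)_+\de s\,,\\
E(p)&=\sum_jp_j(y^j_i-\alpha_jd_i)\,.
\end{align*}
The function $\Gamma$ is strictly increasing in $\xi$.
It is nondecreasing in $p$, because increasing $p$ enlarges the domain and does not increase $\alpha(s)$.
Moreover, a change of variable gives $\Gamma(\beta p,\xi)=\beta\Gamma(p,\beta^{-1/3}\xi)$, so that
$$\Gamma(\beta p,\xi)\le\beta\,\Gamma(p,\xi)\le\Gamma(p,\beta\xi)\,.$$
Therefore,
$$\Gamma(\bar p,\pi_i/\beta)\le E(p)\le E(\bar p)\le\beta E(p)\le\Gamma(\bar p,\beta\pi_i)\,,$$
which shows that $\pi/\beta\le\pi(\bar p)\le\beta\pi$.
By \eqref{approx} and Lemma \ref{lemma:basic}(iii), $\phi^{\pi(\bar p)}(c_j)\le2(1+\eps)^3\alpha_j$ for all $j$.
The best candidate satisfies the same bound, and Lemma \ref{lemma:grid} completes the proof.
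\end{proof}

\end{document}
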